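# A theorem of the alternative with exceptions, a local theorem for convex systems, and scalings of matrices satisfying most of their lower and upper bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Golitschek, Rothblum and Schneider showed that a nonnegative matrix $A$ has a scaling $XAX^{-1}$ between bounds $B\le C$ with compatible zero patterns exactly when one inequality holds for each cycle of its graph. We determine what remains true when only short cycles are tested. Consider the cycle length that must be tested, for $n\times n$ matrices, to guarantee a scaling with at most $r<n$ entries above $C$ in each row and at most $r$ entries below $B$ in each column. It equals the largest girth of a digraph with at most $n$ vertices and all out-degrees greater than $r$, and so lies between $n/(r+1)$ and $n/(r+1)+73$. The original criterion is the case $r=0$. Cycles of length at most $k$ also guarantee a scaling with $O(n/k)$ entries out of bounds in every row and every column, and this order is optimal. Rectangular and determinant-constrained scalings are treated as well. Finally, for arbitrary convex constraints, each on $q$ of $n$ variables in $\mathbb R^d$, we show that feasibility on all sets of $O_{q,d}(\varepsilon^{-3}\log(2/\varepsilon))$ variables yields a point that fails on at most $\varepsilon n^q$ of the $q$-sets.

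*Key words:* Scalings, Short Cycles, Theorem of the Alternative, Convex Systems.

## 1. Introduction

Throughout, $X$ and $Y$ denote diagonal matrices with positive diagonal entries. For a nonnegative matrix $A$, the matrices $XAY^{-1}$ are its *asymmetric scalings*, and those with $\det X=\det Y$ are *constrained*. When $A$ is square, the matrices $XAX^{-1}$ are its *symmetric scalings*. A triple $B,A,C$ of nonnegative matrices of the same size is *admissible* if $B\le C$ and $B_{ij}>0\Rightarrow A_{ij}>0\Rightarrow C_{ij}>0$.

Building on the cyclic products of Saunders and Schneider (1978), Golitschek, Rothblum and Schneider (1983) characterized the admissible triples for which some scaling of $A$ lies between $B$ and $C$. Their criterion has one inequality for each cycle of a graph, and further inequalities in the constrained case. Hershkowitz and Schneider (2003) extended such results to simultaneous scalings and to lattice ordered groups. Gershuni (2026) studies closed-walk criteria for general monotone maps. In these results cycles of every length are tested, and all the bounds are to be met. The question addressed here is:

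> If the inequalities are known only for cycles of length at most $k$, how many of the bounds can one scaling meet? (1.1)

Let $g(n,r)$ be the largest girth of a digraph with at most $n$ vertices and minimum out-degree at least $r$. For admissible $n\times n$ triples and $0\le r<n$, we prove:

> Cycles of length at most $k$ guarantee a symmetric scaling with at most $r$ entries above $C$ in each row, and at most $r$ entries below $B$ in each column, if and only if $k\ge g(n,r+1)$. (1.2)

Since $g(n,1)=n$, the 1983 criterion is the case $r=0$. No assumption is made on the sizes of the entries, and every bound other than the exceptions holds exactly.

We also bound both kinds of exceptions, in all rows and columns at once, by $(2+o(1))n/k$ as $k\to\infty$. The constant $2$ cannot be replaced by one below $1$. These results are in Section 4, and their rectangular and constrained forms are in Section 5. They rest on two theorems about difference inequalities, proved in Section 2.

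The closest earlier results that we know of concern unweighted digraphs. Bender and Ron (2002) showed that a digraph far from acyclic has many small subgraphs that are not acyclic. Fox, Keevash and Sudakov (2010) showed that a digraph of girth greater than $k$ becomes acyclic after $O(n^2/k^2)$ arcs are deleted. That rate fails for scalings, where the correct total is of order $n^2/k$ (Example 4.3).

Section 3 treats (1.1) in the setting of the 1983 theorem of the alternative with sparse rows, and more generally for convex constraints on a fixed number of variables each. Known sampling bounds for satisfiability depend on the size of a finite alphabet, e.g. Alon and Shapira (2003) and Bernasconi et al. (2026). Those for linear and convex programs depend on the total dimension, e.g. Clarkson (1995) and Epstein and Silwal (2019). Our bound depends on neither, nor on the number of inequalities needed to describe a constraint. It is informative only for dense systems, and we do not know whether its exponent $3$ is optimal. All our results are existence theorems; no running times are claimed.

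## 2. A theorem of the alternative with exceptions

This section concerns systems of difference inequalities in which each vertex may violate some of its inequalities.

Digraphs are finite and nonempty. They may have loops and opposite arcs, but no parallel arcs. A *circuit* is a directed cycle, and the *girth* is the least length of a circuit. For $1\le r\le n$,

$$\lceil n/r\rceil\le g(n,r)\le\min\{2n/(r+1),\ n/r+73\}.\tag{2.1}$$

The lower bound comes from the arcs $i\to i+1,\dots,i+r \pmod n$, and Caccetta and Häggkvist (1978) conjectured that it is exact. The upper bounds are due to Chvátal and Szemerédi (1983) and Shen (2002), respectively.

For $k\ge1$, let $\rho_k$ be the supremum of the ratio of minimum out-degree to number of vertices, over digraphs with no circuit of length at most $k$. The same example and bounds give

$$1/k\le\rho_k\le 2/(k+1),\qquad \rho_k\le 1/(k-72)\ \text{ for }k>72.\tag{2.2}$$

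Fix a digraph $(V,E)$ with real arc weights $\gamma_{uv}$. A vector $x\in\mathbb R^V$ *violates* the arc $(u,v)$ if $x_u-x_v>\gamma_{uv}$. A circuit of violated arcs has negative weight. If no circuit has negative weight, shortest path distances give a vector that violates no arc.

For $\eta>0$ put

$$\phi_{uv}(x)=\min\{1,\ (x_u-x_v-\gamma_{uv})^+/\eta\}$$

when $(u,v)\in E$, and $\phi_{uv}=0$ otherwise. Thus $\phi_{uv}(x)>0$ exactly for the violated arcs. Let $\Lambda$ be the set of probability vectors on $V$.

**Lemma 2.1.**

(a) *Let $h:\mathbb R^V\times\Lambda\to\mathbb R^V$ and $m:\mathbb R^V\to\mathbb R^V$ be continuous. There is a pair $(x,\lambda)$ such that $\lambda$ maximizes $\lambda^{\mathrm T}m(x)$ over $\Lambda$, and either $h(x,\lambda)\le0$, or $h_u(x,\lambda)\ge0$ for all $u$ in a nonempty set $S$ that no arc violated by $x$ leaves.*

(b) *Suppose a vector $x^\eta$ is given for each $\eta>0$, and let $E_\eta=\{(u,v):\phi_{uv}(x^\eta)=1\}$. There are a set $E_0$, equal to $E_\eta$ for arbitrarily small $\eta$, and a vector that violates no arc outside $E_0$.*

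**Proof.** (a) Take a positive $\Gamma$ exceeding every $|\gamma_{uv}|$, and let $R=|V|\Gamma$. Map $(x,\lambda)$ to the point of $[-R,0]^V\times\Lambda$ nearest to $(x-h(x,\lambda),\lambda+m(x))$. By Brouwer's theorem there is a fixed point. There $\lambda$ maximizes $\lambda^{\mathrm T}m(x)$, and

$$x_u>-R\Rightarrow h_u\le0,\qquad x_u<0\Rightarrow h_u\ge0.$$

We are done unless some $x_u=-R$. In that case, list the coordinates of $x$ together with $0$ in increasing order. Two consecutive values differ by at least $\Gamma$. Let $S$ consist of the vertices whose values are at most the lower of the two. Then $x<0$ on $S$, and no violated arc leaves $S$.

(b) A set $E_0$ recurs because $E$ is finite. A circuit of length $l$ that avoids $E_0$ has weight at least $-l\eta$ for arbitrarily small $\eta$. Hence no such circuit is negative. □

The next theorem is a form of the Collatz–Wielandt principle for monotone, additively homogeneous maps; see Nussbaum (1986) and Akian, Gaubert and Guterman (2012). We include a direct proof.

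**Theorem 2.2.** *Let $r_u$, $u\in V$, be nonnegative integers. Exactly one of the following holds:*

(a) *Some $x$ violates at most $r_u$ arcs leaving $u$, for every $u$.*

(b) *There are $y\in\mathbb R^V$ and a nonempty $S\subseteq V$ such that, for every $u\in S$, more than $r_u$ arcs from $u$ into $S$ are violated by $y$.*

**Proof.** Suppose both hold, and let $u\in S$ maximize $x_u-y_u$. Then $x_u-x_v\ge y_u-y_v$ for all $v\in S$. So $x$ violates more than $r_u$ arcs leaving $u$, a contradiction.

Suppose (b) fails. Apply Lemma 2.1(a) with $m=0$ and $h_u=\sum_v\phi_{uv}(x)-r_u-\frac12$. The second outcome would give (b), so $h\le0$. Thus at most $r_u$ arcs of $E_\eta$ leave $u$, and Lemma 2.1(b) gives (a). □

Theorem 2.2 gives no control over the arcs entering a vertex. To obtain it, we let the vertices with the most incoming violations carry extra weight.

**Theorem 2.3.** *Let $k\ge1$ and $\nu\in\Lambda$, and suppose that no circuit of length at most $k$ has negative weight. Then there is an $x$ whose violated arcs form a digraph in which every out-neighbourhood and every in-neighbourhood has $\nu$-measure at most $2\rho_k$.*

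**Proof.** We begin with an observation. Suppose a digraph has nonnegative vertex weights $\mu_v$ of total at most $1$, and every out-neighbourhood has weight greater than $\rho_k$. Replace each $v$ by $\lceil N\mu_v\rceil$ copies. For large $N$ the new digraph has a circuit of length at most $k$, by the definition of $\rho_k$. This projects to a closed walk, so the original digraph also has such a circuit.

Apply Lemma 2.1(a) with

$$h_u=\sum_v\frac{\nu_v+\lambda_v}{2}\,\phi_{uv}(x)-\rho_k-\eta,\qquad m_v=\sum_u\nu_u\phi_{uv}(x).$$

In the second outcome, the observation applies to the violated arcs within $S$, with $\mu=(\nu+\lambda)/2$. It gives a negative circuit of length at most $k$, which is excluded. Hence $h\le0$.

It follows that $\sum_v\nu_v\phi_{uv}\le2(\rho_k+\eta)$ for every $u$. By the choice of $\lambda$ we also have

$$\max_v m_v=\sum_v\lambda_vm_v=\sum_u\nu_u\sum_v\lambda_v\phi_{uv}\le2(\rho_k+\eta).$$

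So all out- and in-neighbourhoods in $E_\eta$ have $\nu$-measure at most $2(\rho_k+\eta)$. Lemma 2.1(b) completes the proof. □

## 3. A local theorem for convex systems

We now pass from difference inequalities to arbitrary convex constraints.

Write $\langle n\rangle=\{1,\dots,n\}$. A *convex system of type $(n,q,d)$* has variables $x_1,\dots,x_n\in\mathbb R^d$. For each $q$-element set $e\subseteq\langle n\rangle$ it has one constraint $(x_i)_{i\in e}\in K_e$, where $K_e$ is nonempty and convex. The *subsystem on $T\subseteq\langle n\rangle$* consists of the constraints with $e\subseteq T$. In this section and the Appendix, implied constants depend only on $q$ and $d$.

**Theorem 3.1.** *For positive integers $q,d$ there is a constant $c(q,d)$ with the following property. If $0<\varepsilon<1$ and $k\ge c(q,d)\,\varepsilon^{-3}\log(2/\varepsilon)$, then every convex system of type $(n,q,d)$ satisfies at least one of the following:*

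(a) *Some point violates at most $\varepsilon n^q$ constraints.*

(b) *The subsystem on $k$ independent, uniformly drawn indices is infeasible with probability at least $3/4$.*

*In particular, (a) holds if every subsystem on at most $k$ indices is feasible.*

The plan is to find a Farkas certificate in which no constraint has too much influence, restrict it to a sample, and correct the restriction to an exact certificate. The first step is in the spirit of the normalization of Forster (2002). The correction requires a lemma, for which we set up notation.

Let $\Omega=\Omega_0\times\dots\times\Omega_q$ be a product of finite sets with the uniform distribution. Let $V$ be the disjoint union of the factors, each carrying its uniform probability measure. Functions on $\Omega$ or $V$ have the $L^2$ norm $\|\cdot\|$. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm.

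Suppose matrices $F_s(\omega)$ of a common size, with $d$ columns, satisfy

$$\mathbb E[F_s^{\mathrm T}F_s\mid\omega_s=v]=I\qquad(v\in\Omega_s).\tag{3.1}$$

For $y:V\to\mathbb R^d$ define $(Fy)(\omega)=\sum_sF_s(\omega)y(\omega_s)$. The adjoint is $(F^*u)(v)=\mathbb E[F_s^{\mathrm T}u\mid\omega_s=v]$ for $v\in\Omega_s$. Therefore $M:=F^*F=I-J$, where $J$ has the kernel

$$J(v,v')=-\mathbb E[F_s^{\mathrm T}F_t\mid\omega_s=v,\ \omega_t=v']\qquad(v\in\Omega_s,\ v'\in\Omega_t,\ s\ne t),$$

and $J(v,v')=0$ within a factor. If $|F_s|^2\le\kappa$ everywhere, then Jensen's inequality and (3.1) give

$$|J(v,v')|\le\kappa,\qquad\int_V|J(v,v')|^2\,dv'\le qd\kappa,\qquad\|J\|_{\rm HS}^2=O(\kappa).\tag{3.2}$$

Draw $N$ points independently from each factor, regarding the draws as distinct even when their values agree. They form a product $\hat\Omega$, and the restricted matrices $F_s$ define an operator $\hat F$ on it. A hat on a function denotes its restriction.

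**Lemma 3.2.** *Let $F$ be injective, let $\kappa\ge2$, and suppose that for all $s,\omega,y$,*

$$|F_s(\omega)|^2\le\kappa,\qquad|(FJy)(\omega)|\le\kappa\|Fy\|.\tag{3.3}$$

*Let $F^*u=0$ and $|u|\le1$ everywhere. If $N\ge c'\kappa^3\log\kappa$ for a suitable $c'=c'(q,d)$, then with probability at least $9/10$ there is a function $\delta$ on $\hat\Omega$ with $|\delta|\le\frac12$ everywhere and $\hat F^*(\hat u+\delta)=0$.*

The lemma is proved in the Appendix.

**Proof of Theorem 3.1.** Suppose (a) fails. Then the system stays infeasible after any $\varepsilon n^q$ or fewer constraints are discarded.

*Step 1: the set of certificates.* Choose one solution of each feasible subfamily of constraints. Let $P_e$ be the convex hull of the projections onto $e$ of the solutions chosen for subfamilies containing $e$. The nonempty polytopes $P_e\subseteq K_e$ have the same feasible subfamilies as the sets $K_e$. By compactness, so do the polytopes $P'_e=P_e+[-\eta,\eta]^{qd}$ for some $\eta>0$. Fix points $x^e\in P_e$.

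Let $\mathcal W$ be the set of families $w=(a_e,b_e)_e$ such that $a_e\in(\mathbb R^d)^n$ is supported on $e$, the inequality $a_e^{\mathrm T}x\le b_e$ is valid on $P'_e$, and

$$\sum_ea_e=0,\qquad\sum_eb_e=0,\qquad\sum_e\sigma_e=1,\quad\text{where }\sigma_e=b_e-a_e^{\mathrm T}x^e.$$

On $P_e$ we have $b_e-a_e^{\mathrm T}x\ge\eta\|a_e\|_1$. Hence the convex set $\mathcal W$ is compact, and

$$(a_e,b_e)\ne0\ \Rightarrow\ b_e-a_e^{\mathrm T}x>0\ \text{ on }P_e.\tag{3.4}$$

Given at most $\varepsilon n^q$ sets $e$, some member of $\mathcal W$ vanishes on all of them. Indeed, Farkas' lemma for the remaining polytopes gives valid inequalities with $\sum a_e=0$ and $\sum b_e<0$. Some $a_e$ is nonzero. Increase the corresponding $b_e$ until the sum is zero, and normalize.

*Step 2: a well spread certificate.* Let $\Omega_0$ be a single point and let $\Omega_1,\dots,\Omega_q$ be copies of $\langle n\rangle$. Fix $w\in\mathcal W$. When $e=\{\omega_1,\dots,\omega_q\}$ has $q$ elements, put $\sigma(\omega)=\sigma_e$ and $f_0(\omega)=(b_e,0,\dots,0)^{\mathrm T}\in\mathbb R^d$. For $s\ge1$, let $f_s(\omega)$ be the block of $a_e$ with index $\omega_s$. For other $\omega$, let all these quantities be zero. Call $\omega$ *active* if $\sigma(\omega)>0$. By (3.4), the $f_s$ vanish at inactive tuples. The equations defining $\mathcal W$ give $\mathbb E[f_s\mid\omega_s]=0$.

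Fix $\mu>0$. For $v\in\Omega_s$ put

$$W(v)=\mu I+\mathbb E[f_sf_s^{\mathrm T}\mid\omega_s=v],\qquad \tilde y(v)=W(v)^{-1/2}y(v),$$

and define

$$(Fy)(\omega)=\Big(\sum_sf_s(\omega)^{\mathrm T}\tilde y(\omega_s),\ \sqrt\mu\,\tilde y(\omega_0),\dots,\sqrt\mu\,\tilde y(\omega_q)\Big).$$

This operator is injective and satisfies (3.1). Also $F^*u=0$ for the constant function $u=(1,0,\dots,0)$.

Consider three nonnegative functions on $\Omega$:

$$\tau_1=\sum_s|F_s|^2,\qquad\tau_2(\omega)=\big\|y\mapsto(FJM^{-1/2}y)(\omega)\big\|_{\rm HS}^2,\qquad\tau_3=\sigma.$$

They depend continuously on $w$. We have $\mathbb E\tau_1=(q+1)d$. Since $J$ and $M$ commute, $\mathbb E\tau_2=\|J\|_{\rm HS}^2$.

Call $e$ *heavy at $w$* if $\tau_j(\omega)>(3/\varepsilon)\mathbb E\tau_j$ for some $j$ and some ordering $\omega$ of $e$. By Markov's inequality at most $\varepsilon n^q$ sets are heavy. Assign to $w$ the set of members of $\mathcal W$ that vanish on all sets heavy at $w$. This set is convex, and it is nonempty by Step 1. The assignment has a closed graph, because being heavy is an open condition. Kakutani's theorem gives a fixed point $w^\mu$. At this point,

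$$\tau_j(\omega)\le(3/\varepsilon)\,\mathbb E\tau_j\qquad\text{for all active }\omega\text{ and }j=1,2,3.\tag{3.5}$$

We claim that (3.3) holds with $\kappa=O(1/\varepsilon)$. Its first part follows from (3.5) at active tuples, and from $|F_s|^2\le d$ at inactive ones. Then $\mathbb E\tau_2=O(1/\varepsilon)$ by (3.2). So at active tuples

$$|(FJy)(\omega)|^2\le\tau_2(\omega)\|M^{1/2}y\|^2=O(\varepsilon^{-2})\|Fy\|^2.$$

At an inactive tuple, the first coordinate of $FJy$ is zero, and the other blocks are $\sqrt\mu\,W(v)^{-1/2}(Jy)(v)$ with $v=\omega_s$. If an active tuple passes through $v$, the same block occurs there and has already been bounded. Otherwise $J(v,\cdot)=0$ and the block vanishes. This proves the claim.

*Step 3: restriction to a sample.* Apply Lemma 3.2 with $N=\lfloor k/q\rfloor$. For a successful sample, let $\lambda:\hat\Omega\to[\frac12,\frac32]$ be the first coordinate of $\hat u+\delta$. For each draw from $\Omega_s$, the equation $\hat F^*(\hat u+\delta)=0$ shows that the mean of $\lambda f_s$ over the sampled tuples through that draw has norm at most $\sqrt\mu/2$.

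There are finitely many samples. So we may let $\mu\to0$ along a sequence on which the set of successful samples is constant, their multipliers $\lambda$ converge, and $w^\mu$ converges to some $w\in\mathcal W$. In the limit all the above means vanish. Summing over the draws gives

$$\sum_{\omega\in\hat\Omega}\lambda(\omega)\,(a_{e(\omega)},b_{e(\omega)})=0,\tag{3.6}$$

where $e(\omega)=\{\omega_1,\dots,\omega_q\}$ and tuples with a repeated index are omitted.

The bound $\sigma\le(3/\varepsilon)\mathbb E\sigma$ passes to the limit, and $\mathbb E\sigma>0$. So at least a fraction $\varepsilon/3$ of $\Omega$ is active for $w$. The sample contains $N$ independent tuples. Therefore it is successful and contains an active tuple with probability at least $9/10-e^{-\varepsilon N/3}\ge3/4$. For such a sample, (3.4) and (3.6) show that the subsystem on the drawn indices is infeasible. □

Golitschek, Rothblum and Schneider (1983, Theorem 3.1) proved that, for $b\le c$, the system $b\le A\xi\le c$ is solvable if and only if

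$$c^{\mathrm T}w^+-b^{\mathrm T}w^-\ge0\tag{3.7}$$

for every nonzero solution $w$ of $A^{\mathrm T}w=0$ with minimal support. Here is a local form of their theorem. The number of rows is unrestricted.

**Corollary 3.3.** *Let $A$ be a real matrix with $n$ columns and exactly $q$ nonzero entries in each row, and let $b\le c$. Let $\varepsilon$ and $k\ge q$ be as in Theorem 3.1 with $d=1$. Suppose (3.7) holds for those minimal-support solutions $w$ for which the rows with $w_i\neq0$ together meet at most $k$ columns. Then there is a $\xi$ such that the rows violating $b\le A\xi\le c$ have at most $\varepsilon n^q$ distinct supports.*

**Proof.** By the quoted theorem, the rows supported within any set of at most $k$ columns have a common solution. Apply Theorem 3.1, with $K_e$ defined by the rows whose support is $e$. □

Convexity cannot be omitted from Theorem 3.1.

**Example 3.4.** Let $2\le k\le n$, and code the $k$-subsets of $\langle n\rangle$ by distinct real numbers. For each pair $\{i,j\}$, require that $x_i=x_j$ be the code of a set containing $i$ and $j$. Every subsystem on $k$ indices is feasible, but no point satisfies more than $n(k-1)/2$ constraints.

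## 4. Symmetric scalings of square matrices

Here we answer (1.1) for square matrices. The main results are Theorems 4.1 and 4.2.

The graph $G(A)$ has an arc $(i,j)$ for each $A_{ij}>0$. A *cycle* is a closed path with no repeated vertices or arcs, in which arcs may be traversed in either direction. It is recorded as a vector $w$ with entry $1$ on forward arcs, $-1$ on backward arcs and $0$ elsewhere. Its *length* is its number of arcs. Put $\Pi_w(A)=\prod A_{ij}^{w_{ij}}$, with $0^0=1$. The inequality attached to $w$ is

$$\Pi_{w^-}(B)\,\Pi_w(A)\le\Pi_{w^+}(C).\tag{4.1}$$

Golitschek, Rothblum and Schneider (1983, Theorem 4.1) showed that an admissible triple has a scaling with $B\le XAX^{-1}\le C$ if and only if (4.1) holds for all cycles. We call an admissible triple *$k$-consistent* if (4.1) holds for the cycles of length at most $k$.

**Theorem 4.1.** *Let $0\le r<n$ and $k\ge1$. The following are equivalent:*

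(a) *Every $k$-consistent triple of $n\times n$ matrices has a symmetric scaling with at most $r$ entries above $C$ in each row and at most $r$ entries below $B$ in each column.*

(b) $k\ge g(n,r+1)$.

*In particular, (a) holds if $k\ge\lfloor n/(r+1)\rfloor+73$, and fails if $k<n/(r+1)$.*

**Proof.** (b) ⇒ (a): Form an *auxiliary digraph* on $\langle n\rangle$ with weights

$$\gamma_{ij}=\min\{\log(C_{ij}/A_{ij}),\ \log(A_{ji}/B_{ji})\}.$$

The first term is omitted if $A_{ij}=0$, and the second if $B_{ji}=0$. There is no arc $(i,j)$ if both are omitted. For $X_{ii}=e^{x_i}$ and $Z=XAX^{-1}$,

$$x\text{ violates }(i,j)\iff Z_{ij}>C_{ij}\ \text{ or }\ Z_{ji}<B_{ji}.\tag{4.2}$$

Take a circuit of length at most $k$ in this digraph, and choose for each arc a matrix entry that attains its weight. An entry can be chosen twice only in a circuit of length two, whose weight is then $\log(C_{ij}/B_{ij})\ge0$. Otherwise the chosen entries form a cycle of $G(A)$ of the same length, and (4.1) says that the weight is nonnegative. Thus there is no negative circuit of length at most $k$.

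Apply Theorem 2.2 with all $r_u=r$. In its case (b), the violated arcs within $S$ would form a digraph with minimum out-degree at least $r+1$. This would contain a negative circuit of length at most $g(n,r+1)\le k$. So case (a) holds, and (4.2) gives the required scaling.

(a) ⇒ (b): Suppose $k<g(n,r+1)$. Take a digraph $D$ with at most $n$ vertices, minimum out-degree at least $r+1$ and girth greater than $k$. Let $C$ be its adjacency matrix, padded with zeros, and let $A=2C$ and $B=0$. Every cycle of length at most $k$ has a backward arc, so it satisfies (4.1). Given $X$, let $i$ be a vertex of $D$ with $X_{ii}$ largest. Row $i$ of $XAX^{-1}$ has at least $r+1$ entries that are at least $2$, and all of these exceed $C$. □

Consequently the Caccetta–Häggkvist conjecture is equivalent to the statement that (a) always holds with $k=\lceil n/(r+1)\rceil$.

Theorem 4.1 permits many entries above $C$ in a single column. This can be prevented at the cost of a factor of two.

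**Theorem 4.2.** *For $k\ge1$, every $k$-consistent triple of $n\times n$ matrices has a symmetric scaling in which each row and each column has at most $2\rho_kn$ entries above $C$ and at most $2\rho_kn$ entries below $B$. Here*

$$2\rho_k\le 4/(k+1),\qquad\text{and}\qquad 2\rho_k\le2/(k-72)\ \text{ for }k>72.$$

*No coefficient smaller than $\rho_k$ can replace $2\rho_k$ for all $n$.*

**Proof.** Apply Theorem 2.3 to the auxiliary digraph with $\nu$ uniform, and use (4.2) and (2.2). For the last assertion, use the construction in (a) ⇒ (b) with digraphs that approach the supremum $\rho_k$. □

Even the average number of exceptions in a row can be of order $n/k$.

**Example 4.3.** Let $k\ge2$ and $B=0$. Let $A$ and $C$ have zero diagonals, with $A_{ij}=1$ for $i\ne j$, and

$$C_{ij}=1/2\quad(i<j),\qquad C_{ij}=2^{k-1}\quad(i>j).$$

Only circuits matter in (4.1), and each circuit has an arc with $i>j$. A circuit of length $l\le k$ therefore has $C$-product at least $2^{k-l}\ge1$, so the triple is $k$-consistent.

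On the other hand, any $k+1$ indices in increasing order give a circuit with $C$-product $1/2$. Given a scaling, join $i$ and $j$ if its entries $(i,j)$ and $(j,i)$ are both within bounds. This graph has no clique of order $k+1$. By Turán's theorem, at least $n^2/(2k)-n/2$ entries are out of bounds.

After taking logarithms, this example also shows that $k$ in Theorem 3.1 must be at least of order $1/\varepsilon$ when $q=2$ and $d=1$.

Theorem 3.1 extends the passage from local to global scalings to block matrices, with any number of matrices scaled simultaneously. Let $A^{(l)}_{ij}$ be real $d\times d$ blocks, for $i\ne j$ in $\langle n\rangle$ and $l$ in an arbitrary index set. Give each block bounds $0\le b^{(l)}_{ij}\le c^{(l)}_{ij}$. Invertible $d\times d$ matrices $X_i,X_j$ *fit* the pair $\{i,j\}$ if, for every $l$, all singular values of $X_iA^{(l)}_{ij}X_j^{-1}$ lie in $[b^{(l)}_{ij},c^{(l)}_{ij}]$, and likewise with $i$ and $j$ exchanged.

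**Corollary 4.4.** *Let $0<\varepsilon<1$. There is a $k=O_d(\varepsilon^{-3}\log(2/\varepsilon))$ such that, if all pairs within each set of at most $k$ indices can be fitted simultaneously, then some $X_1,\dots,X_n$ fit all but at most $\varepsilon n^2$ pairs.*

**Proof.** Put $Q_i=X_i^{\mathrm T}X_i$. Fitting a pair means that $Q_i$ and $Q_j$ are positive definite and that

$$b^2Q_j\preceq A^{\mathrm T}Q_iA\preceq c^2Q_j$$

for each block $A=A^{(l)}_{ij}$ and its bounds $b,c$, and likewise with $i$ and $j$ exchanged. These conditions are convex. Apply Theorem 3.1 with type $(n,2,d(d+1)/2)$. Any resulting $Q_i$ that is not positive definite belongs to no satisfied constraint, and may be replaced by $I$. Take $X_i=Q_i^{1/2}$. □

## 5. Asymmetric scalings of rectangular matrices

For rectangular matrices all the lower bounds can be retained, and the number of rows plays no part. We prove this first, and then treat rows and columns together and the determinant constraint.

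For a $p\times n$ matrix $A$, let

$$A^*=\begin{pmatrix}0&A\\0&0\end{pmatrix}.$$

Asymmetric scalings of $A$ correspond to symmetric scalings of $A^*$. The cycles of $G(A^*)$ are called *polygons*, and a polygon through $k$ columns has length $2k$. We call an admissible triple *$k$-polygon consistent* if (4.1) holds for all polygons through at most $k$ columns.

The auxiliary digraph of $B^*,A^*,C^*$ is bipartite. Its arcs from rows to columns express upper bounds, and its arcs from columns to rows express lower bounds. For a $k$-polygon consistent triple it has no negative circuit of length at most $2k+1$.

**Theorem 5.1.** *Let $0\le r\le n-2$ and $k\ge1$. The following are equivalent:*

(a) *For every $p$, every $k$-polygon consistent triple of $p\times n$ matrices has a scaling $XAY^{-1}\ge B$ with at most $r$ entries above $C$ in each row.*

(b) $k\ge g(n,r+1)$.

**Proof.** (b) ⇒ (a): Apply Theorem 2.2 with $r_u=r$ for rows and $r_u=0$ for columns. Its case (a) is the desired conclusion, so suppose that its case (b) holds. Then $S$ contains a column. For each column $j\in S$, choose a violated arc to a row $i(j)\in S$, and join $j$ to all columns of $S$ reached by violated arcs from $i(j)$.

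The resulting digraph has at most $n$ vertices and minimum out-degree at least $r+1$. It therefore has a circuit of length at most $k$. This expands to a closed walk of at most $2k$ violated arcs, which contains a negative circuit, a contradiction.

(a) ⇒ (b): Suppose $k<g(n,r+1)$, and take $D$ as in the proof of Theorem 4.1. It has no loops. With $U$ its padded adjacency matrix, put $B=I$, $A=I+2U$ and $C=I+U$.

A polygon satisfies (4.1) trivially unless all its backward entries are diagonal. In that case its forward entries form a circuit of $D$, so it passes through more than $k$ columns. The triple is therefore $k$-polygon consistent. If $XAY^{-1}\ge B$, then $X_{ii}\ge Y_{ii}$ for all $i$. Let $i$ be a vertex of $D$ with $Y_{ii}$ largest. Then row $i$ has at least $r+1$ entries above $C$. □

**Theorem 5.2.** *For $k\ge1$, every $k$-polygon consistent triple has an asymmetric scaling such that, in each row and each column, the proportion of entries above $C$ and the proportion below $B$ are each at most $4\rho_{2k+1}\le4/(k+1)$.*

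**Proof.** Apply Theorem 2.3 to the auxiliary digraph, with $2k+1$ in place of $k$. Give each row weight $1/(2p)$ and each column weight $1/(2n)$. □

Only bipartite digraphs arise in this application of Theorem 2.3. A recent preprint of Ai, Gutin, Hao and Liu (2026, Theorem 1.3), who credit Ning with priority, shows that a bipartite digraph with girth $l$ and minimum out-degree at least $r\ge1$ has at least $lr$ vertices. With that result, the same proof gives the proportion $2/(k+1)$. The next example shows that nothing below $1/(k+1)$ is possible.

**Example 5.3.** Divide the rows and the columns into $k+1$ equal groups each, indexed modulo $k+1$. On the blocks $(s,s)$ let all entries of $B$, $A$ and $C$ be $1$. On the blocks $(s,s+1)$ let their entries be $0$, $2$ and $1$, respectively. Let all other entries be zero.

A polygon that violates (4.1) has all its backward entries in the blocks $(s,s)$ and some forward entry outside them. It must then visit every group, so the triple is $k$-polygon consistent.

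Consider the largest diagonal entry of $X$ and $Y$ together. If it occurs in $X$, the corresponding row has a proportion at least $1/(k+1)$ of its entries above $C$. Otherwise the corresponding column has at least that proportion below $B$.

A *pseudodiagonal* is a real vector, indexed by the nonzero entries of $A$, whose row sums and column sums all equal $1$. There are none if $p\ne n$. By Golitschek, Rothblum and Schneider (1983, Theorem 5.3), an admissible triple has a constrained scaling within its bounds if and only if (4.1) holds for all polygons and for $\pm w$ whenever $w$ is a minimal-support pseudodiagonal. The long polygons can be omitted from this criterion at the same cost as before.

**Corollary 5.4.** *Let a triple be $k$-polygon consistent, and suppose (4.1) holds for $\pm w$ whenever $w$ is a minimal-support pseudodiagonal. Then the scaling in Theorem 5.2 can be chosen with $\det X=\det Y$. So can the scaling in Theorem 5.1(a), provided that $0\le r\le n-2$ and $k\ge g(n,r+1)$.*

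**Proof.** Let $Z$ be the scaling supplied by either theorem. Put $B'=\min(B,Z)$ and $C'=\max(C,Z)$ entrywise. The triple $B',A,C'$ is admissible. It satisfies all polygon inequalities because $B'\le Z\le C'$, and it satisfies the pseudodiagonal inequalities because the bounds have been relaxed. The quoted theorem gives a constrained scaling between $B'$ and $C'$. This scaling violates an original bound only if $Z$ does. □

Without any assumption on pseudodiagonals, one may change a single diagonal entry of $Y$ in Theorem 5.1(a) to obtain $\det X=\det Y$. Each row then has at most $r+1$ entries out of bounds.

## Appendix

We prove Lemma 3.2. Separating the few large eigenvalues of a kernel is a familiar device, e.g. Barak, Raghavendra and Steurer (2011). So is comparing a kernel with its restriction to a sample, e.g. Koltchinskii and Giné (2000). The difficulty here is that $M$ may have arbitrarily small eigenvalues, so the errors in those directions must be measured against $\|Fy\|$.

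**Proof of Lemma 3.2.** Put $\theta=(\kappa^3\log N/N)^{1/2}$. By the choice of $c'$, we may assume that $\theta$ is smaller than any prescribed constant.

*Step 1: the large eigenvalues of $J$.* Let $L$ be spanned by the eigenvectors of $J$ whose eigenvalues have modulus greater than $\frac12$. It is invariant under $M$, and $\dim L=O(\kappa)$ by (3.2).

Every $\ell\in L$ equals $J\ell'$ for some $\ell'\in L$ with $\|\ell'\|\le2\|\ell\|$ and $\|F\ell'\|\le2\|F\ell\|$. In particular, (3.2) gives $|\ell(v)|=O(\sqrt\kappa)\|\ell\|$. Also $\|F\|\le\sqrt{q+1}$ by (3.1), so $\|M\ell\|=O(\|F\ell\|)$. Together with (3.3), these facts give

$$|(F\ell)(\omega)|\le2\kappa\|F\ell\|,\qquad|(M\ell)(v)|=O(\sqrt\kappa)\|F\ell\|\qquad(\ell\in L).\tag{A.1}$$

Let the columns of $\Phi(\omega)$ be the values at $\omega$ of an orthonormal basis of $FL$. Then $\Phi(\omega)$ has spectral norm at most $2\kappa$, and $\mathbb E|\Phi|^2=O(\kappa)$.

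*Step 2: estimates on the sample.* Let $\psi$ be a function from $\Omega$ to a Euclidean space. Sampled tuples with no draw in common are independent, and at most a fraction $(q+1)/N$ of the pairs of tuples share a draw. So the mean of $\psi$ on $\hat\Omega$ has mean square error at most $(q+1)\mathbb E|\psi|^2/N$.

If $|\psi|\le b$, changing one draw changes the norm of the error by at most $2b/N$. By the bounded differences inequality (McDiarmid (1989)), the error is then $O(b\sqrt{\log N/N})$ except with probability $N^{-3}$. The same holds for the mean over the tuples through one or two prescribed draws, conditionally on their values.

Write $v_\alpha$ for the value of the draw $\alpha$. For a draw from $\Omega_s$, let $D(\alpha)$ be the mean of $F_s^{\mathrm T}F_s$ over the sampled tuples through $\alpha$. Let $J'$ be the operator on the sample with kernel $J(v_\alpha,v_\beta)$.

Apply the bounded differences estimate to $F_s^{\mathrm T}F_t$, $F_s^{\mathrm T}u$ and $F_s^{\mathrm T}\Phi$, with $b=\kappa$, $\sqrt\kappa$ and $2\kappa^{3/2}$, respectively. There are $O(N^2)$ conditional means. So, except with probability $O(1/N)$, we have for all $\alpha$ and all $\ell\in L$

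$$|D(\alpha)-I|=O(\theta),\qquad\|\hat F^*\hat F-(I-J')\|=O(\theta),\tag{A.2}$$

$$|(\hat F^*\hat u)(\alpha)|=O(\theta/\kappa),\qquad|(\hat F^*\hat F\hat\ell)(\alpha)-(M\ell)(v_\alpha)|=O(\theta)\|F\ell\|.\tag{A.3}$$

The functions $\Phi^{\mathrm T}\Phi$ and $\Phi^{\mathrm T}u$ have means $I$ and $0$, and second moments $O(\kappa^3)$ and $O(\kappa)$. By the mean square estimate and Markov's inequality, except with probability $1/50$ we have for all $\ell\in L$

$$\|\hat F\hat\ell\|^2=(1+O(\theta))\|F\ell\|^2,\qquad|\langle\hat u,\hat F\hat\ell\rangle|=O(\theta/\kappa)\|F\ell\|.\tag{A.4}$$

For a function $z$ on the draws, define $Uz=N^{-1}\sum_\alpha J(\cdot,v_\alpha)z(\alpha)$. The kernel of $UU^*$ is

$$N^{-1}\sum_\alpha J(v,v_\alpha)J(v_\alpha,v'),$$

whose mean is the kernel of $J^2$. The summands are independent and have Hilbert–Schmidt norm $O(\kappa)$ by (3.2). Hence $\mathbb E\|UU^*-J^2\|_{\rm HS}^2=O(\kappa^2/N)$.

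The kernel of $U^*U$ is $J^2(v_\alpha,v_\beta)$, and that of $(J')^2$ is

$$N^{-1}\sum_\zeta J(v_\alpha,v_\zeta)J(v_\zeta,v_\beta).$$

A term vanishes if $\zeta$ is drawn from the same factor as $\alpha$ or $\beta$. Given $v_\alpha$ and $v_\beta$, the other terms are independent, with second moments $O(\kappa^3)$ by (3.2), and the whole expression has mean $J^2(v_\alpha,v_\beta)$. Hence $\mathbb E\|(J')^2-U^*U\|_{\rm HS}^2=O(\kappa^3/N)$. Except with probability $1/50$, both operator differences therefore have norm $O(\theta)$.

Let $\hat L=\{\hat\ell:\ell\in L\}$, and let $Q$ be the orthogonal projection onto $L^\perp$. If $z\perp\hat L$, then $Uz\perp L$, because $U^*\ell$ is the restriction of $J\ell$. Moreover $\|QU\|^2=\|QUU^*Q\|\le\frac14+O(\theta)$. Thus

$$\|J'z\|^2\le\big(\tfrac14+O(\theta)\big)\|z\|^2\qquad(z\perp\hat L).\tag{A.5}$$

All of (A.2)–(A.5) hold together with probability at least $9/10$. Assume from now on that they do.

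*Step 3: the correction.* Let $\delta$ be the orthogonal projection of $-\hat u$ onto the range of $\hat F$. Then $\hat F^*(\hat u+\delta)=0$. Write $\delta=\hat F(z+\hat\ell)$ with $\ell\in L$ and $z\perp\hat L$.

By (A.2) and (A.5), $\|\hat Fz\|^2\ge(\frac12-O(\theta))\|z\|^2$. Since $M\ell\in L$, (A.3) gives $|\langle\hat Fz,\hat F\hat\ell\rangle|=O(\theta)\|z\|\|F\ell\|$. Combining these with (A.3) and (A.4), we obtain

$$\tfrac13\big(\|z\|^2+\|F\ell\|^2\big)\le\|\delta\|^2=-\langle\hat u,\delta\rangle\le O(\theta/\kappa)\big(\|z\|+\|F\ell\|\big).$$

So $\|z\|$ and $\|F\ell\|$ are $O(\theta/\kappa)$. By (A.1), $|F\ell|=O(\theta)$ everywhere.

It remains to bound $\hat Fz$ pointwise. By (A.1) and (A.3), the function

$$\hat F^*\hat Fz=-\hat F^*\hat u-\hat F^*\hat F\hat\ell$$

is $O(\theta/\sqrt\kappa)$ at every draw. At a draw $\alpha$ from $\Omega_s$, its value is $D(\alpha)z(\alpha)$ plus the mean of $\sum_{t\ne s}F_s^{\mathrm T}F_tz(\omega_t)$ over the tuples through $\alpha$. By the Cauchy–Schwarz inequality, this mean has norm at most

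$$\sqrt{q\kappa\operatorname{tr}D(\alpha)}\,\|z\|=O(\theta/\sqrt\kappa).$$

Hence $|z(\alpha)|=O(\theta/\sqrt\kappa)$ by (A.2), and so $|\hat Fz|=O(\theta)$ everywhere by (3.3). Therefore $|\delta|=O(\theta)\le\frac12$ everywhere. □
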